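# When Is the Posterior Consistent under Every Informative Design? Mixtures of Regressions through the Origin with Bounded Slopes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a mixture of regressions through the origin, an observation with a small covariate says much more about the mean of the slopes than about their higher moments. We ask whether the posterior learns the slope distribution from every fixed design in $[0,1]$ from which it can be learned. The true slopes are bounded. The prior has $K$ components, centered normal slopes and symmetric Dirichlet weights, with $\Pr(K=k)\ge\exp(-ck^\kappa)$.

For Poisson regressions, and for normal regressions with known variance, the $r$th moment of the slopes is consistently estimable if and only if $\sum x_i^{2r}=\infty$. Its posterior is consistent in probability for all such designs and all true distributions if and only if $EK^{(r-1)/2}<\infty$. Hence the whole distribution is learned from every informative design exactly when $K$ has moments of all orders. For logistic regressions, adding correctly generated observations near the origin can destroy consistency under every such prior, even when the truth has two components.

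## 1 Introduction

Mixtures of regressions describe populations whose members respond to a covariate with different slopes. The distribution of these slopes is often the object of interest, and a Bayesian analysis commonly models it by a finite mixture with a random number $K$ of components.

Choi [5] studied this sieve prior for logistic, Poisson and normal regressions, with Hellinger distance as the loss. The regressions in [5] have no intercept, and the covariates are fixed in advance in $[0,1]$. All components then agree at $x=0$, so the information in the data depends strongly on the design. If $x_i\to0$, the average Hellinger distance between any two mixtures tends to zero, although the slope distribution may still be estimable. This raises the question of whether the posterior recovers everything that the design makes recoverable.

The results known to us do not cover such designs. Posterior theory for finite mixtures and regression mixtures assumes identically distributed observations [2, 9, 18] or well-conditioned fixed designs [20]. Related semiparametric results require a positive fraction of informative covariates [1]. Recent likelihood theory for logistic mixtures controls the average error at the design points [15]. The normal model is a deconvolution problem with error variances $x_i^{-2}$, for which Delaigle and Meister [7] studied kernel estimators.

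The difficulty is that the information about the $j$th moment of the slopes is governed by $S_j=\sum_{i\le n}x_i^{2j}$, and these sums can grow at very different speeds. When $\log S_1\gg S_r$, the prior cost of fitting the mean exceeds all the evidence about the $r$th moment. This cost must be cancelled between the numerator and the denominator of the posterior. Prior mass ratios serve a similar purpose in [12]. Here the cancellation requires sharp bounds on the prior density of the first $r-1$ moments. With $k$ components this density peaks at order $k^{(r-1)/2}$, which explains our criterion.

For bounded true slopes in the Poisson and normal models, the criterion shows that Poisson and geometric priors on $K$ are consistent under every informative design, while polynomially tailed priors are not. In the failures, the posterior converges to the prior guess. Such collapse is known for directly observed samples [6, 10, 17], and Diaconis and Freedman [8] found a related effect of model weights in binary regression. The cause here is the unequal precision of successive moments. We also use familiar tools for mixtures: moment matching [11], Hankel determinants [16], and Hermite estimators and moment bounds on divergences [19].

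Section 2 describes the model, states the main theorem and gives the general part of its proof. Section 3 treats the logistic, Poisson and normal models in turn. Section 4 discusses the scope of the results.

## 2 Bayesian Mixture of Regressions with a Fixed Design

### 2.1 Notations

For a slope distribution $F$, let $f_F(y|x)=\int H(y;\beta x)\,dF(\beta)$, where $H$ is one of the following.

- Logistic regression: $H(y;\theta)=e^{\theta y}/(1+e^\theta)$, $y=0,1$.
- Poisson regression: $H(y;\theta)=\exp(\theta y-e^\theta)/y!$, $y=0,1,\dots$
- Normal regression: $H(y;\theta)=(2\pi)^{-1/2}e^{-(y-\theta)^2/2}$, $y\in\mathbb R$.

The prior is $\Pi=\sum_ka_k\Lambda_k$, where $a_k=\Pr(K=k)$ and $\Lambda_k$ is the law of $F=\sum_{l\le k}p_l\delta_{\beta_l}$. We assume the following throughout.

**Assumption (i)** The design $x_1,x_2,\ldots\in[0,1]$ is deterministic. The responses $Y_i$ are independent with densities $f_{F_0}(\cdot|x_i)$, and $F_0$ is supported in $[-A,A]$ for some unknown $A\ge1$.

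**Assumption (ii)** Under $\Lambda_k$, the slopes are i.i.d. from $G=N(0,\tau^2)$. The weights are independent of the slopes and are Dirichlet$(\alpha,\dots,\alpha)$, with $\alpha>0$ fixed.

**Assumption (iii)** There are $c,\kappa>0$ with $a_k\ge\exp(-ck^\kappa)$ for all $k\ge1$.

We write $P_F$ for the law of the responses, $P_0=P_{F_0}$, $L(F)$ for the likelihood ratio of $F$ to $F_0$, and $\Pi_n$ for the posterior. Consistency means convergence in $P_0$-probability. Put
$$m_j=m_j(F)=\int\beta^j\,dF,\qquad m_j^0=m_j(F_0),\qquad \mu_j=m_j(G),\qquad \Delta_j=m_j-m_j^0 .$$
The sums $S_j=\sum_{i\le n}x_i^{2j}$ are nonincreasing in $j$. The tails of $F$ are measured by
$$M(F)=\int e^{\beta^2/(4\tau^2)}\,dF\ge1,$$
which has mean $\sqrt2$ under every $\Lambda_k$. For a given dimension $d$, let
$$m=(m_1,\dots,m_d),\qquad u=(S_j^{1/2}\Delta_j)_{j\le d},\qquad V=\prod_{j\le d}S_j^{-1/2}.$$
For $d=0$ we set $u=0$ and $V=1$, and conditions on $m$ are void. Vectors carry the maximum norm. The constants $c,C$ do not depend on $F$, $k$ or $n$. An *enlargement* of a design is a design that contains it as a subsequence.

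### 2.2 A theorem for posterior consistency under all designs

**Theorem 2.1** Consider the Poisson or normal model under assumptions (i)–(iii), and let $r\ge1$.

(a) If $\sum x_i^{2r}<\infty$, no estimator of $m_r$ is consistent at every $F_0$ of bounded support.

(b) If $\sum x_i^{2r}=\infty$ and $EK^{(r-1)/2}<\infty$, then $\Pi_n(|\Delta_r|>\varepsilon)\to0$ in probability for every $\varepsilon>0$. In the normal model, $\varepsilon$ may be replaced by $(\log S_r)^C S_r^{-1/2}$, where $C$ depends only on $r$ and $\kappa$.

(c) Suppose that $EK^{(r-1)/2}=\infty$, that $m_j^0=\mu_j$ for $j<r$, and that $m_r^0\ne\mu_r$. Then every design has an enlargement with $\sum x_i^{2r}=\infty$ for which, almost surely along a deterministic subsequence,
$$\Pi_n(|m_j-\mu_j|>\varepsilon)\to0\quad\text{for all }j\ge1,\ \varepsilon>0. \tag{1}$$

(d) In the setting of (c), suppose that $a_k\ge ck^{-1-\gamma}$ with $0<\gamma<(r-1)/2$. If $x_i=c_0\,i^{-1/(2r)}$ and $c_0>0$ is small enough, then (1) holds in probability along the full sequence.

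Finitely supported distributions satisfying the conditions of (c) exist for every $r$, as shown in the proof of Lemma 2.1(d).

As an example, Gnedin's prior [13] has $\alpha=1$ and $a_k\asymp k^{-1-\gamma}$. Take $\gamma<1/2$, and let $F_0$ have mean zero and variance different from $\tau^2$. Under the design $x_i=c_0i^{-1/4}$ with $c_0$ small, the variance of the slopes is consistently estimable, yet its posterior converges to $\tau^2$.

Call a design *informative* if $\sum_i x_i^j=\infty$ for every $j$.

**Corollary 2.1** In the Poisson and normal models, an estimator of $F$ that is weakly consistent at every $F_0$ of bounded support exists if and only if the design is informative. Under (ii) and (iii), the posterior is weakly consistent for all informative designs and all such $F_0$ if and only if $EK^q<\infty$ for every $q$.

### 2.3 Preliminaries

The first lemma describes the prior distribution of the moments.

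**Lemma 2.1** Let $d\ge1$, and let $F_0$ have more than $d/2$ support points. There are a neighborhood $U$ of $m(F_0)$ and an integer $k_0$ with the following properties.

(a) For $k\ge k_0$, the vector $m$ has a density $q_k\le Ck^{d/2}$ under $\Lambda_k$. Moreover $q_k\ge ck^{d/2}$ within distance $k^{-1/2}$ of $m(G)$.

(b) Let $\Psi\ge0$ satisfy $\Psi(wF'+(1-w)F'')\le\Psi(F')+\Psi(F'')$ for $0<w<1$. For $k\ge k_0$ and Borel $B\subset\mathbb R^d$,
$$\int_{m\in B}\Psi\,d\Lambda_k\le Ck^{d/2}\,\mathrm{vol}(B)\max_{k'\in\{\lfloor k/2\rfloor,\lceil k/2\rceil\}}\int\Psi\,d\Lambda_{k'},$$
with $C$ independent of $\Psi$.

(c) For all $k\ge1$ and Borel $B\subset U$, we have $\int_{m\in B}M\,d\Lambda_k\le Ck^{d/2}\,\mathrm{vol}(B)$.

(d) There are $k_1$ and $A_1\ge A+1$ such that $\Lambda_{k_1}(m\in B,\ \mathrm{supp}\,F\subset[-A_1,A_1])\ge c\,\mathrm{vol}(B)$ for Borel $B\subset U$.

**Proof** (a) Represent the weights as $\xi_l/T$, where the $\xi_l$ are i.i.d. Gamma$(\alpha)$ and $T=\sum_l\xi_l$. The vectors $W_l=\xi_l(1,\beta_l,\dots,\beta_l^d)$ have nonsingular covariance, and their sum is $T(1,m)$.

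With $P_t(\beta)=\sum_{j=0}^dt_j\beta^j$, their characteristic function is bounded in modulus by $E(1+P_t(\beta)^2)^{-\alpha/2}$. The polynomial small-ball inequality $G(|P_t|\le\varepsilon|t|)\le C\varepsilon^{1/d}$ of [4] bounds this by $C|t|^{-c}$. Hence some power of the characteristic function is integrable.

By the local limit theorem [3, Theorem 19.1], the sum has a continuous density $\rho_k$ for large $k$, and $k^{(d+1)/2}\rho_k(kEW_1+\sqrt k z)$ converges uniformly to a nondegenerate normal density. Since $T$ is independent of $m$,
$$q_k(m)=t^d\rho_k(t,tm)/g_k(t),$$
where $g_k$ is the density of $T$. Take $t=k\alpha$ and use $g_k(k\alpha)\asymp k^{-1/2}$.

(b) Divide the components into groups of sizes $k'=\lfloor k/2\rfloor$ and $k''=\lceil k/2\rceil$. Then $F=wF'+(1-w)F''$ with independent $F'\sim\Lambda_{k'}$, $F''\sim\Lambda_{k''}$ and $w\sim\mathrm{Beta}(k'\alpha,k''\alpha)$. Given $(w,F')$, the density of $m$ is at most $(1-w)^{-d}\sup q_{k''}$. After increasing $k_0$, part (a) applies to both groups and $E(1-w)^{-d}$ is bounded. This controls the term containing $\Psi(F')$. The other term is symmetric.

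(c) For $k\ge k_0$, apply (b) with $\Psi=M$. Now fix $k<k_0$. Since $M\le\prod_le^{\beta_l^2/(4\tau^2)}$, it suffices to bound the density of $m$ on $U$ when the slopes have the $N(0,2\tau^2)$ density $g$.

Let $h=\lfloor d/2\rfloor+1$. The Cauchy–Binet formula gives
$$\det(m_{i+j})_{0\le i,j<h}=\sum_{|J|=h}D_J,\qquad D_J=\prod_{l\in J}p_l\prod_{l<l'\in J}(\beta_l-\beta_{l'})^2 .$$
This determinant is a function of $m$ and is positive at $m(F_0)$. If $U$ is small, $m\in U$ therefore implies $D_J\ge c$ for some $J$.

Fix $J$ and condition on the weights and slopes outside it. The remaining $2h-1$ parameters have density at most $C\prod_Jg(\beta_l)/\prod_Jp_l$. Map them to $t_j=\sum_Jp_l\beta_l^j$, $1\le j\le2h-1$. On $\{D_J\ge c\}$ this map is injective up to relabeling. Its Jacobian is the confluent Vandermonde determinant $\prod_Jp_l\prod_{l<l'}(\beta_l-\beta_{l'})^4$.

Restricted to $\{D_J\ge c\}$, the vector $t$ thus has density at most
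$$CD_J^{-2}\prod_Jg(\beta_l)\le C(1+|t_{2h-1}|)^{-2}.$$
Since $d$ equals $2h-1$ or $2h-2$, the density of $(t_1,\dots,t_d)$ is bounded. The vector $m$ is a translate of it. Sum over $J$.

(d) The point $m(F_0)$ is interior to the convex hull of the curve $(\beta,\dots,\beta^d)$. Otherwise a supporting hyperplane would give a nonzero polynomial $P\ge0$ of degree at most $d$ with $\int P\,dF_0=0$. This is impossible because $P$ has at most $d/2$ distinct real zeros. The same argument, applied to $G$ in dimension $r$, provides the distributions required in Theorem 2.1(c).

An interior point can be written as a mixture of the moment vector of a uniform law on $d+1$ points and another point of the convex hull. Thus $m(F_0)$ has a representation with positive weights on $k_1\ge d+1$ distinct points. At this representation the map $(p,\beta)\mapsto m$ is a submersion, by Vandermonde's determinant, and the prior density is positive and continuous. The claim follows after shrinking $U$. ∎

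We record two consequences, valid for all $k$ and any positive numbers $S_1,\dots,S_d$:
$$\int_{m\in U}M\,(1+|u|)^{-d-1}\,d\Lambda_k\le Ck^{d/2}V, \tag{2}$$
$$\int_{m\in U,\ |m_j-\mu_j|>\varepsilon}M^{1/2}(1+|u|)^{-d-1}\,d\Lambda_k\le C_{j,\varepsilon}V. \tag{3}$$
The first is immediate from (c), and it gives the second for $k<k_0$. For $k\ge k_0$, part (b) applies to the indicator of the complement of any convex set. Also $\Lambda_k(|m_j-\mu_j|>\varepsilon)\le C_{j,\varepsilon}k^{-d}$, because $m_j$ is a ratio of two i.i.d. averages whose summands have all moments. The Cauchy–Schwarz inequality and (2) now give (3).

Next we turn to the likelihood. Define
$$\chi^2(x,F)=\int\frac{\{f_{F_0}(y|x)-f_F(y|x)\}^2}{f_F(y|x)}\,dy,$$
with a sum in the discrete models. Since $E_0L(F)^{-1}=\prod_i\{1+\chi^2(x_i,F)\}$, Jensen's inequality gives, for any set $\mathcal E$ of positive prior mass,
$$E_0\Big(\int_{\mathcal E}L\,d\Pi\Big)^{-1}\le\frac1{\Pi(\mathcal E)}\exp\Big\{\sup_{F\in\mathcal E}\sum_i\chi^2(x_i,F)\Big\}. \tag{4}$$
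Numerators are bounded through the identity
$$E_0\Big(1_{\mathcal A}\int_{\mathcal E}L\,d\Pi\Big)=\int_{\mathcal E}P_F(\mathcal A)\,d\Pi. \tag{5}$$
The rest of Section 2 concerns the Poisson and normal models.

**Lemma 2.2** (a) If $F$ and $F_0$ are supported in $\{|\beta x|\le\theta_0\}$, then
$$\chi(x,F)\le C_{\theta_0}\sum_{j\ge1}\{x/(2\theta_0)\}^j|\Delta_j| .$$

(b) Given $r$ and $M_0$, there is $x_0>0$ such that, for $x\le x_0$ and $M(F)\le M_0$,
$$\chi^2(x,F)\le C\sum_{j\le r}x^{2j}\Delta_j^2+Cx^{2r+2}.$$

**Proof** (a) The kernel is entire in $\theta$. For complex $|\theta|\le2\theta_0$ we have $|H(y;\theta)|\le Ce^{2\theta_0|y|}H(y;0)$. For real $|\theta|\le\theta_0$ we have $H(y;\theta)\ge ce^{-\theta_0|y|}H(y;0)$. Expand
$$f_F-f_{F_0}=\sum_{j\ge1}x^j\Delta_j\,\partial_\theta^jH(y;0)/j!$$
and apply Cauchy's estimates. The result follows because $\int e^{5\theta_0|y|}H(y;0)\,dy<\infty$.

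(b) Let $F'$ be $F$ conditioned on $|\beta|\le1/x$. For $x_0\le1/A$ small enough, the discarded mass $\eta$ satisfies $\eta\le Cx^{2r+2}\le1/2$. Since $f_F\ge(1-\eta)f_{F'}$, we have $\chi^2(x,F)\le2\chi^2(x,F')+2\eta$.

For $j\le r$, $|m_j(F')-m_j(F)|\le Cx^{r+1}$. For $j>r$,
$$x^j|m_j(F')-m_j^0|\le x^{r+1}\int|\beta|^{r+1}\,d(F'+F_0)\le Cx^{r+1}.$$
Apply (a) to $F'$ with $\theta_0=1$. ∎

The functions $\partial_\theta^jH(\cdot\,;0)$, $j\ge0$, are linearly independent in $L^1$. Hence, for integers $q>j\ge1$, there is a bounded function $\psi_{j,q}$ with
$$\Big|\int\psi_{j,q}(y)H(y;\theta)\,dy-\theta^j\Big|\le C|\theta|^q\qquad(\theta\in\mathbb R). \tag{6}$$
Indeed, duality lets us prescribe the derivatives of orders $0,\dots,q-1$ at zero. This gives (6) for $|\theta|\le1$, and boundedness gives it elsewhere.

**Lemma 2.3** Let $r=d+1$ and $z=1+S_r^{1/2}$. There are events $\mathcal A_t$ with $P_0(\mathcal A_t)\to1$ as $t\to\infty$, uniformly in the design, such that for every $q>0$ and every $F$,
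$$P_F(\mathcal A_t)\le C_{t,q}\,z^qM(F)^{1/2}(1+|u|)^{-q}.$$

**Proof** For $j\le d$, put
$$T_j=S_j^{-1/2}\Big\{\sum_ix_i^j\psi_{j,r}(Y_i)-S_jm_j^0\Big\},\qquad \mathcal A_t=\{|T|\le tz\}.$$
Let $\nu=\int|\beta|^r\,dF$. Since $\sum_ix_i^{j+r}\le(S_jS_r)^{1/2}$, (6) gives $|E_FT-u|\le Cz\nu$. Hoeffding's inequality gives $P_F(|T-E_FT|>v)\le Ce^{-cv^2}$. The assertion about $P_0$ follows.

If $|u|>2z(t+C\nu)$, then $P_F(\mathcal A_t)\le Ce^{-c|u|^2}$. Otherwise $(1+|u|)^q\le Cz^q(1+\nu)^q$, and $(1+\nu)^{2q}\le CM(F)$ by Jensen's inequality. The claimed bound holds in both cases. ∎

### 2.4 Proof of the theorem

**Proof of Theorem 2.1(a)** Take finitely supported $F_0$ and $F_1$ whose moments first differ at order $r$. Lemma 2.2(a) gives $\chi^2(x,F_1)\le Cx^{2r}$. By the Cauchy–Schwarz inequality, $P_0(B)^2\le e^{CS_r}P_{F_1}(B)$ for every event $B$ determined by the first $n$ observations. If $S_r$ is bounded, no estimator can be consistent at both distributions. ∎

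Replacing $F_1$ by $F_0+S_r^{-1/2}(F_1-F_0)$ shows that no estimator has error $o_P(S_r^{-1/2})$ uniformly over the distributions on a fixed interval. The normal rate in (b) is thus optimal in this sense up to its logarithmic factor.

**Proposition 2.1** Let $d=r-1\ge1$ and $m(F_0)=m(G)$. There are $x_0>0$, $k_2$ and $C_*$ with the following property. Consider a sequence of finite designs that share their first $n_0$ points and have all other points in $[0,x_0]$. Form the $S_j$ from these other points, and suppose that $S_d\to\infty$ and $S_1\le S_d^{\,r}$ eventually. Then, for all $j$ and $\varepsilon$,
$$\Pi_n(|m_j-\mu_j|>\varepsilon)=O_P\Big(\frac{(1+S_r)^Ce^{C_*S_r}}{W}\Big),\qquad W=\sum_{k_2\le k\le S_d}a_kk^{d/2}.$$

**Proof** The Hankel determinant in Lemma 2.1(c) is the same for $F_0$ and $G$. Hence $F_0$ has more than $d/2$ support points and that lemma applies. Let $L$ refer only to the observations after the first $n_0$.

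For the denominator, take $\mathcal E=\{|u|\le1,\ M\le M_0\}$. For $k_0\le k\le S_d$, Lemma 2.1(a) and (b) give
$$\Lambda_k(\mathcal E)\ge(c-C/M_0)k^{d/2}V.$$
Choose $M_0$ large and $k_2=k_0$, so that $\Pi(\mathcal E)\ge cVW$. Take $x_0$ from Lemma 2.2(b). Since $\Delta_r$ is bounded on $\mathcal E$, that lemma gives $\sum_i\chi^2(x_i,F)\le C+C_*S_r$ there. By (4),
$$\Big(\int_{\mathcal E}L\,d\Pi\Big)^{-1}=O_P\big(e^{C_*S_r}/(VW)\big).$$

For the numerator, use (5) and Lemma 2.3. The part with $m\in U$ is $O_P(z^{d+1}V)$ by (3). If $m\notin U$, then $|u|\ge cS_d^{1/2}$. Taking $q=rd$ gives $(1+|u|)^{-q}\le CS_1^{-d/2}\le CV$, so this part is $O_P(z^{rd}V)$.

It remains to restore the first $n_0$ observations. Their likelihood is at most one for every $F$. Every $F\in\mathcal E$ gives mass at least $1/2$ to a fixed compact interval, so on $\mathcal E$ their likelihood is bounded below by a fixed positive random variable. They change the ratio by a factor $O_P(1)$. ∎

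**Proof of Theorem 2.1(c)** Append to any finite design a block of $N$ points at $x=N^{-1/(2r)}$. For this block $S_r=1$, $S_d=N^{1/r}$ and $S_1=S_d^{\,d}$. Since $EK^{d/2}=\infty$, we have $W\to\infty$. Proposition 2.1 gives (1) in probability as $N\to\infty$.

Now build the enlargement in stages. At stage $t$, append the $t$th point of the given design. Then append a block so long that, with probability at least $1-2^{-t}$,
$$\Pi_n\Big(\max_{j\le t}|m_j-\mu_j|>1/t\Big)\le1/t .$$
Each block adds one to $\sum x_i^{2r}$. The Borel–Cantelli lemma finishes the proof. ∎

**Proof of Theorem 2.1(d)** Take $c_0\le x_0$ and $n_0=0$. Then $S_j\asymp n^{1-j/r}$ for $j<r$, $S_r=c_0^{2r}\log n+O(1)$ and $W\ge cn^{(d/2-\gamma)/r}$. The bound in Proposition 2.1 tends to zero when $C_*c_0^{2r}<(d/2-\gamma)/r$. ∎

We now prepare the proof of (b) and assume its hypotheses. Let $\ell\le\infty$ be the number of support points of $F_0$, and put
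$$r_0=\min(r,2\ell),\quad d=r_0-1,\quad s=S_{r_0},\quad b=(\log s)^{\max(\kappa,2)+1},\quad \mathcal S=\{F:M(F)\le e^{b^2}\}.$$
Then $s\to\infty$, $EK^{d/2}<\infty$ and $\ell>d/2$. Arguing by induction on $r$, we may assume that $\Pi_n(m\notin U)\to0$. This assumption is empty for $r=1$.

The next proposition is the cancellation described in the introduction. It requires tests whose errors depend only on $s$, however large $S_1,\dots,S_d$ may be.

**Proposition 2.2** Suppose that sets $\mathcal E_n$ and events $\mathcal B_n$ satisfy $P_0(\mathcal B_n)\to1$ and $P_F(\mathcal B_n)\le e^{-b^2}$ for all $F\in\mathcal E_n\cap\mathcal S$ and all large $n$. Then $\Pi_n(\mathcal E_n)\to0$ in probability. In particular, $\Pi_n(\mathcal S^c)\to0$.

**Proof** For every $F\in\mathcal E_n$ we have $P_F(\mathcal B_n)\le M(F)e^{-b^2}$. Combine the inequality $P_F(\mathcal A_t\cap\mathcal B_n)^2\le P_F(\mathcal A_t)P_F(\mathcal B_n)$ with Lemma 2.3, applied with $r_0$ and $q=2d+2$. By (2) and (5),
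$$\int_{\mathcal E_n\cap\{m\in U\}}L\,d\Pi=O_P\big(s^Ce^{-b^2/2}V\big). \tag{7}$$
By (4), it remains to find a set of prior mass at least $Ve^{-b}$ on which $\sum_i\chi^2(x_i,F)$ is bounded.

Let $R=\lceil\log_2s\rceil$. Carathéodory's theorem gives a distribution $F_1$ on $R+1$ points of $[-A,A]$, with zero weights allowed, that has the same first $R$ moments as $F_0$. Take $k_1$ and $A_1$ from Lemma 2.1(d), or $k_1=1$ and $A_1=A+1$ if $d=0$. Given $K=R+1+k_1$, write
$$F=(1-w)F'+wF'',$$
with independent $F'\sim\Lambda_{R+1}$, $F''\sim\Lambda_{k_1}$ and $w\sim\mathrm{Beta}(k_1\alpha,(R+1)\alpha)$.

Require that $w\in[1/s,2/s]$, that each atom of $F'$ lie within $s^{-2}$ of the corresponding atom of $F_1$, and that their weight vectors lie within $s^{-2}$ in $\ell^1$. The admissible weights include a set of volume at least $s^{-CR}$ on which every coordinate exceeds $s^{-3}$. These requirements therefore have probability at least $\exp\{-C(\log s)^2\}$.

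Given $(w,F')$, require also that $F''$ be supported in $[-A_1,A_1]$ and that
$$\Big|m_j(F'')-m_j^0+\frac{1-w}w\{m_j(F')-m_j^0\}\Big|\le S_j^{-1/2}\qquad(j\le d).$$
This box has center $m(F_0)+O(1/s)$ and lies in $U$ for large $s$. By Lemma 2.1(d), the conditional probability is at least $cV$. By (iii), the whole event has prior mass at least $Ve^{-b}$ for large $s$.

On this event, $|\Delta_j|\le S_j^{-1/2}$ for $j\le d$. Moreover $|\Delta_j|\le CjA_1^j/s$ for $j\le R$, and $|\Delta_j|\le2A_1^j$ for all $j$. Lemma 2.2(a) with $\theta_0=A_1$ gives
$$\chi(x,F)\le C\sum_{j\le d}x^jS_j^{-1/2}+Cx^{r_0}/s .$$
The sum of the squares over the design is bounded. Together with (7), this proves the proposition. ∎

We need two facts about $F\in\mathcal S$. First, $|\beta|^q\le(C\sqrt q)^qe^{\beta^2/(4\tau^2)}$ for $q\ge1$, and so
$$\Big(\int|\beta|^q\,dF\Big)^{1/q}\le Cb\qquad(1\le q\le2rb^2). \tag{8}$$
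Second, for $1/s\le\eta\le1$,
$$\max_{j\le r_0}|\Delta_j|\le\eta\quad\Longrightarrow\quad|\Delta_r|\le C\eta b^r. \tag{9}$$

Only the case $r>r_0=2\ell$ of (9) needs proof. Let $Q$ be the monic polynomial of degree $\ell$ vanishing on the support of $F_0$. Write $\beta^r=Q^2P_1+P_2$ with $\deg P_2<2\ell$. Both $|\int P_2\,d(F-F_0)|$ and $\int Q^2\,dF$ are at most $C\eta$. Hölder's inequality with $q=\log s$, followed by (8), gives
$$\int Q^2|P_1|\,dF\le(C\eta)^{1-1/q}\Big(\int Q^2|P_1|^q\,dF\Big)^{1/q}\le C\eta b^r .$$

Sections 3.2 and 3.3 complete the proof of Theorem 2.1(b) by constructing the events $\mathcal B_n$.

**Proof of Corollary 2.1** If the design is not informative, the two distributions in the proof of (a) cannot be distinguished consistently. If it is informative and $K$ has all moments, then (b) applies for every $r$. Since $F_0$ is determined by its moments, the posterior is weakly consistent, and this also yields a consistent estimator.

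If some moment of $K$ is infinite, apply (c) with a large $r$ to the design $x_i\equiv1$. The enlargement is informative, and along a subsequence the posterior concentrates weakly at $G\ne F_0$. ∎

## 3 Convergence of Posterior in the Three Models

### 3.1 Mixture of logistic regressions

The proof of Lemma 2.1(c) rests on the fact that mixtures with too few components lie on the boundary of the moment space. Logistic responses near the origin reveal only odd moments, and a single slope can share its first two odd moments with a genuine mixture. This produces inconsistency whatever the tail of $K$.

**Theorem 3.1** Consider the logistic model under (i) and (ii), with $a_1>0$. Suppose that $m_3^0=(m_1^0)^3\ne0$. Every design has an enlargement for which, almost surely along a deterministic subsequence,
$$\Pi_n(K=1,\ |\Delta_1|\le\varepsilon)\to1\quad\text{for every }\varepsilon>0.$$

For example, $F_0=\frac13\delta_{-5}+\frac23\delta_4$ has $m_1^0=m_3^0=1$, and its success probability at $x=1$ is about $0.657$. Enlarge the design $x_i\equiv1$. The observed frequency at $x=1$ converges to the true value. Along a subsequence, however, the posterior for this probability concentrates at $e/(1+e)\approx0.731$.

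**Proof** Fix a finite design and append $N$ points at $x=N^{-1/10}$ and $N$ points at $2x$. By the construction in the proof of Theorem 2.1(c), it suffices to prove the conclusion in probability as $N\to\infty$. As in Proposition 2.1, the earlier observations contribute only a factor $O_P(1)$.

For all real $\theta$,
$$H(1;\theta)=\tfrac12+\tfrac14\theta-\tfrac1{48}\theta^3+O(|\theta|^5).$$
The set $\{K=1,\ |\Delta_1|\le x^4\}$ has prior mass at least $cx^4$. On it, the success probabilities at $x$ and $2x$ differ from the true ones by $O(x^5)$, so $\sum_i\chi^2(x_i,F)=O(1)$. By (4), the reciprocal of the denominator is $O_P(x^{-4})$.

Let $Z_1$ and $Z_2$ be the success frequencies in the two blocks, minus $1/2$, and put
$$T=\sqrt N\Big(\tfrac23(8Z_1-Z_2)-xm_1^0,\ \ 8(2Z_1-Z_2)-x^3m_3^0\Big),\qquad v=(x^{-4}\Delta_1,\ x^{-2}\Delta_3).$$
Then $E_FT=v+O(\int|\beta|^5dF)$. The proof of Lemma 2.3 shows that $T=O_P(1)$ under $P_0$ and that $P_F(|T|\le t)\le C_tM^{1/2}(1+|v|)^{-2}$. By (5), we need only show that
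$$\int_{\{K\ge2\}\cup\{|\Delta_1|>\varepsilon\}}M^{1/2}(1+|v|)^{-2}\,d\Pi=o(x^4). \tag{10}$$

The region $|\Delta_1|>\varepsilon$ contributes $O(x^8)$. We may take $\varepsilon<|m_1^0|/2$ so small that $|\Delta_1|\le\varepsilon$ implies $m_1\in U$, where $U$ is given by Lemma 2.1 with $d=1$. Since $\mu_1=0$, (3) with $S_1=x^{-8}$ bounds the integral over this region under each $\Lambda_k$ by $Cx^4$, uniformly in $k$. By dominated convergence in $k$, (2) and the Cauchy–Schwarz inequality, (10) follows once
$$x^{-4}\int(1+|v|)^{-2}\,d\Lambda_k\to0\quad\text{for each }k\ge2. \tag{11}$$

Given the weights $p$, write the slope vector as $m_1p/\|p\|_2^2+\beta^\perp$. Here $\beta^\perp$ is a nondegenerate Gaussian vector in $p^\perp$. The variable $m_1$ is independent of it and has density at most $C\sqrt k$. Given $(p,\beta^\perp)$, the third moment is a polynomial $P(m_1)$. The left side of (11) is therefore at most
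$$C\sqrt k\;E\int\Big(1+\max\big\{|t|,\ x^{-2}|P(m_1^0+x^4t)-m_3^0|\big\}\Big)^{-2}dt .$$

As a polynomial in $\beta^\perp$, $P(m_1^0)$ is nonconstant for almost every $p$. Indeed, its cubic part at $(p_2,-p_1,0,\dots,0)$ equals $p_1p_2(p_2^2-p_1^2)$. Hence $P(m_1^0)\ne m_3^0$ almost surely, and dominated convergence gives (11). ∎

### 3.2 Mixture of Poisson regressions

We return to the notation of Proposition 2.2 and put $x_*=b^{-2r-3}$. Covariates below $x_*$ give nearly unbiased estimators of the moments. For larger covariates we use the following lemma.

**Lemma 3.1** As $s\to\infty$, we have $\Delta_r\to0$ uniformly over the pairs $F\in\mathcal S$ and $x\in(x_*,1]$ for which $f_F(\cdot|x)$ and $f_{F_0}(\cdot|x)$ are within $s^{-1/4}$ in total variation.

**Proof** Put $\lambda=e^{\beta x}$ and $v=(\lambda-\cosh Ax)/\sinh Ax$. Then $|v|\le1$ for $|\beta|\le A$. For $|\beta|\ge2A$ we have $|v|\ge1+c$, with $c>0$ independent of $x\in(0,1]$.

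Let $D=2\lceil\sqrt{\log s}\rceil$. Since $\int\lambda^ye^{-\lambda}dF=y!\,f_F(y|x)$ and $1/x$ is at most a power of $\log s$,
$$\Big|\int v^qe^{-\lambda}\,d(F-F_0)\Big|\le(C/x)^q\,q!\,s^{-1/4}\le s^{-1/4+o(1)}\qquad(0\le q\le D). \tag{12}$$

Take $q=D$ and $T=\frac D2\log(1+c)$. Then (12) gives $F(|\beta|>2A,\ \lambda\le T)\le2e^{-T}$. By Chebyshev's inequality for the Poisson law, and because $E_0e^Y$ is bounded,
$$F(\lambda>T)\le2P_F(Y>T/2)\le Ce^{-T/2}+2s^{-1/4}.$$
Thus $F(|\beta|>2A)\le\exp(-c\sqrt{\log s})$, which is smaller than every negative power of $\log s$. Use (8) with the Cauchy–Schwarz inequality, and the bound $|v|^qe^{-\lambda}\le C_qx^{-q}$. For each fixed $q$ we obtain
$$\int_{|\beta|>2A}\big(|\beta|^r+|v|^qe^{-\lambda}\big)\,dF\to0. \tag{13}$$

On $|\beta|\le2A$, the variable $v$ is bounded and $\beta^re^\lambda$ is a bounded Lipschitz function of $v$, uniformly in $x$. Given $\varepsilon>0$, there is therefore a polynomial $P$ with $|\beta^r-P(v)e^{-\lambda}|\le\varepsilon$ on this interval, whose degree and coefficients are bounded uniformly in $x$. By (12) and (13), $|\Delta_r|\le2\varepsilon+o(1)$. ∎

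**Proof of Theorem 2.1(b) for the Poisson model** Divide the sample sizes into two classes.

Suppose first that $\sum_{x_i\le x_*}x_i^{2r_0}\ge s/2$. For $j\le r_0$, define
$$\hat m_j=\sum_{x_i\le x_*}x_i^j\psi_{j,j+1}(Y_i)\Big/\sum_{x_i\le x_*}x_i^{2j}.$$
By (6) and (8), its bias on $\mathcal S$ is at most $Cx_*b^{j+1}\le Cb^{-r-2}$. Let $\eta=b^{-r-1}$ and $\mathcal B_n=\{\max_{j\le r_0}|\hat m_j-m_j^0|\le\eta/2\}$.

Hoeffding's inequality bounds $P_0(\mathcal B_n^c)$ by $Ce^{-c\eta^2s}$. It gives the same bound for $P_F(\mathcal B_n)$ when $F\in\mathcal S$ and $\max_{j\le r_0}|\Delta_j|>\eta$. By Proposition 2.2 and (9), the posterior concentrates on $|\Delta_r|\le C/b$.

Otherwise, at least $s/2$ design points exceed $x_*$. We use Le Cam's theorem on convex alternatives [14, Section 16.4]. It states that if every law in a convex set $\mathcal Q_i$ has Hellinger affinity at most $\rho_i$ with $P_i$, then some nonrandomized test of $\bigotimes P_i$ against all $\bigotimes Q_i$, $Q_i\in\mathcal Q_i$, has both errors at most $2\prod\rho_i$.

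Each of the sets $\{F\in\mathcal S:\pm\Delta_r>\varepsilon\}$ is convex. By Lemma 3.1, for large $s$ and every $x_i>x_*$, the corresponding response laws are at total variation distance more than $s^{-1/4}$ from the truth. We may thus take $\rho_i=\exp(-s^{-1/2}/2)$ at these points. The two resulting tests have errors at most $2\exp(-\sqrt s/4)$. Proposition 2.2 applies with $\mathcal B_n$ the event that both accept. ∎

### 3.3 Mixture of normal regressions

In the normal model the Hermite polynomials satisfy $\int\mathrm{He}_j(y)H(y;\theta)\,dy=\theta^j$. This gives unbiased estimators at every covariate value, and hence a rate.

**Proof of Theorem 2.1(b) for the normal model** For $j\le r_0$, let $\hat m_j=S_j^{-1}\sum_ix_i^j\mathrm{He}_j(Y_i)$, and put $p=b^2$. For $F\in\mathcal S$, (8) gives $\|\mathrm{He}_j(Y_i)\|_p\le Cb^j$ under $P_F$.

For independent centered variables, the Marcinkiewicz–Zygmund inequality states that $\|\sum\zeta_i\|_p\le C\sqrt p\,(\sum\|\zeta_i\|_p^2)^{1/2}$. Therefore
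$$\|\hat m_j-m_j\|_p\le Cb^{j+1}S_j^{-1/2}\le Cb^{r+1}s^{-1/2}.$$

Let $\eta=b^{r+2}s^{-1/2}$ and $\mathcal B_n=\{\max_{j\le r_0}|\hat m_j-m_j^0|\le\eta/2\}$. Markov's inequality gives $P_0(\mathcal B_n)\to1$. For $F\in\mathcal S$ with $\max_{j\le r_0}|\Delta_j|>\eta$, it gives $P_F(\mathcal B_n)\le(C/b)^p\le e^{-b^2}$.

By Proposition 2.2 and (9), the posterior concentrates on $|\Delta_r|\le Cb^{2r+2}s^{-1/2}$. Finally, $s\ge S_r$ and $(\log s)^Cs^{-1/2}$ is eventually decreasing, which gives the stated rate. ∎

## 4 Concluding Remarks

In mixtures of Poisson or normal regressions through the origin, consistency under all designs has an exact price. Each further moment of the slopes requires a further half moment of the number of components. In the logistic model, no condition on the tail of $K$ prevents inconsistency, because the single regression can be favored over the true mixture.

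Our negative results use exact coincidences of moments. In the simplest case, the coincidence is only that the true slopes and their prior are both centered at zero. Our positive results assume bounded true slopes, a fixed symmetric Dirichlet parameter and, in the normal model, a known variance. They give convergence in probability.

We have not obtained almost sure consistency, a rate for the Poisson model, or the normal rate without its logarithmic factor. It would also be of interest to treat several covariates, where the design can degenerate along subspaces.

## References

[1] M. Amewou-Atisso, S. Ghosal, J. K. Ghosh and R. V. Ramamoorthi (2003). Posterior consistency for semi-parametric regression problems. *Bernoulli* 9, 291–312.

[2] N. Bariletto, H. Nguyen, N. Ho and A. Rinaldo (2026). On Bayesian softmax-gated mixture-of-experts models. arXiv:2604.20551.

[3] R. N. Bhattacharya and R. Ranga Rao (1976). *Normal Approximation and Asymptotic Expansions*. Wiley.

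[4] A. Carbery and J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 233–248.

[5] T. Choi (2008). Convergence of posterior distribution in the mixture of regressions. *J. Nonparametr. Stat.* 20, 337–351.

[6] P. De Blasi, A. Lijoi and I. Prünster (2013). An asymptotic analysis of a class of discrete nonparametric priors. *Statist. Sinica* 23, 1299–1321.

[7] A. Delaigle and A. Meister (2008). Density estimation with heteroscedastic error. *Bernoulli* 14, 562–579.

[8] P. Diaconis and D. Freedman (1993). Nonparametric binary regression: a Bayesian approach. *Ann. Statist.* 21, 2108–2137.

[9] D. Do, L. Do and X. Nguyen (2022). Strong identifiability and parameter learning in regression with heterogeneous response. arXiv:2212.04091.

[10] D. Freedman and P. Diaconis (1983). On inconsistent Bayes estimates in the discrete case. *Ann. Statist.* 11, 1109–1118.

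[11] S. Ghosal and A. van der Vaart (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29, 1233–1263.

[12] S. Ghosal and A. van der Vaart (2007). Convergence rates of posterior distributions for noniid observations. *Ann. Statist.* 35, 192–223.

[13] A. Gnedin (2010). A species sampling model with finitely many types. *Electron. Commun. Probab.* 15, 79–88.

[14] L. Le Cam (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

[15] M. Li, P. Zhang and X. Bing (2026). Nonparametric maximum likelihood estimation for mixtures of logistic regressions. arXiv:2611.14445.

[16] B. G. Lindsay (1989). Moment matrices: applications in mixtures. *Ann. Statist.* 17, 722–740.

[17] A. R. Linero (2026). A simple example of Bayesian nonparametric inconsistency. arXiv:2607.28958.

[18] J. W. Miller (2022). Consistency of mixture models with a prior on the number of components. arXiv:2205.03384.

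[19] Y. Wu and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 1981–2007.

[20] *Repulsive g-priors for regression mixtures* (2025). arXiv:2512.16276.
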